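# A Short Extremal Proof of the Satisfiability Bounds for ω-Regular Properties in Finite Interval-Valued Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite Interval-valued Markov Chain with closed transition intervals, resolved by a history-dependent adversary. Dutreix and Coogan showed that the extreme probabilities of an ω-regular property are given by the maximal probabilities of reaching the largest winning and losing components in the product with a deterministic Rabin automaton. They also showed that one best-case and one worst-case product Markov Chain realize these probabilities and components. We give a short proof of the whole theorem. Within a finite family of induced chains, we pick one that maximizes the sum, over all states, of the probability of acceptance. Two exchanges of rows then show that no adversary does better from any state. Nothing about Markov decision processes is assumed, and the sufficiency of adversaries that are memoryless in the product comes out as a consequence.

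## I. Introduction

A stochastic system with a continuous state space can be abstracted by a finite model whose transition probabilities are only known to lie in intervals. Verifying such an *Interval-valued Markov Chain* (IMC) against an ω-regular property means bounding the probability of the property over all ways of resolving the intervals. For an ordinary *Markov Chain* (MC), one forms the product with a Rabin automaton and computes the probability of reaching an accepting bottom component [2]. In an IMC, a transition with lower bound zero may be switched off, so the bottom components themselves depend on the adversary.

Dutreix and Coogan overcome this with the *largest winning* and *losing components* of the product. Their main verification result [1, Theorem 2] reduces both bounds to reachability of these two fixed sets, and provides best-case and worst-case chains with prescribed components. That theorem is our subject. The abstraction and refinement procedures of [1] are separate from its proof and are not treated here. The proof in [1] goes through nine lemmas, most of which merge or compare the components of different chains. It also imports a result from [3] and the fact that adversaries memoryless in the product suffice.

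The simplest other route we know passes through *Markov Decision Processes* (MDP). The vertices of the transition polytopes become the actions of a finite MDP [4], [5], to which the classical theory [2, Section 10.6] applies. Weininger, Meggendorfer and Křetínský [6] interpret the method of [3] in this way. Asadi *et al.* [7] likewise combine end components with reachability for polytopic chains and parity conditions, and Bahmani *et al.* [8] use the vertices to pass from controlled interval models to stochastic games. Written out in full, the MDP route to [1, Theorem 2] has three parts:

1. The states visited infinitely often almost surely form an end component [9], [10].
2. Maximal reachability probabilities satisfy optimality equations, and one memoryless policy attains them from every state. This needs a separate argument, since a policy that satisfies the equations may cycle forever.
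3. The policies of the accepting end components, which may overlap, can be merged with each other and with the reachability policy into one memoryless policy.

The outcome is the theorem of Chatterjee, de Alfaro and Henzinger [11] that finite MDPs with Muller conditions have optimal randomized memoryless policies. This is the closest earlier result. Quoting it would conceal the work, so we do not use it.

Our proof keeps the first part and dispenses with the constructions in the other two. We do not assemble an optimal chain from pieces, and we need no optimality equation. Instead, we choose a chain that maximizes a single number over a finite set. We test it against one observation about ordinary MCs: changing some rows costs no more elsewhere than it costs at the changed states. The result is a double inequality from which every assertion of the theorem can be read off.

The ingredients have precedents. Lemma 1 is the end-component theorem of [9], [10], combined with the vertex decomposition of [4], [5] and the uniform randomization used in [10], [11]. Showing that an unimprovable policy is optimal goes back to Howard [12]; see [13] for a treatment without stopping assumptions. Our two exchanges are one-player counterparts of the qualitative and quantitative improvement steps in [14] and [7], where the one-player problem is solved by a subroutine. The stopping argument in Step 3 is classical in gambling theory [15]. What we contribute is the short derivation in which a single comparison lemma justifies both exchanges.

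Section II fixes notation and Section III states the problem. Section IV proves the theorem from two lemmas, whose proofs are in the Appendix. Section V works through an example and Section VI concludes.

## II. Preliminaries

For an infinite path $X_0X_1\ldots$ in a finite set $V$, let $\mathrm{Inf}$ be the set of states that occur infinitely often. For $U\subseteq V$, let $\Diamond U$ be the event that $X_k\in U$ for some $k\ge 0$. For $p,h\in\mathbb R^V$ we write $p\cdot h=\sum_w p(w)h(w)$. Inequalities between vectors hold coordinate by coordinate.

A *Deterministic Rabin Automaton* (DRA) $\mathcal A=(S,\Sigma,\delta,s_0,Acc)$ has a finite state set $S$, an alphabet $\Sigma$, a transition function $\delta:S\times\Sigma\to S$, an initial state $s_0$, and a set $Acc$ of pairs $(E_i,F_i)$ of subsets of $S$. It accepts a word if, for some $i$, its run visits $F_i$ infinitely often and $E_i$ finitely often.

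We identify an MC on $V$ with its stochastic matrix $T$, and write $T_v$ for the row of state $v$. A *Bottom Strongly Connected Component* (BSCC) of $T$ is a nonempty set of states that is strongly connected, and has no outgoing edge, in the graph of positive entries of $T$. Besides the Markov property, we use two textbook facts.

**Fact 1** [2, Section 10.1]. A path of a finite MC almost surely enters a BSCC, and $\mathrm{Inf}$ almost surely equals that BSCC.

**Fact 2.** A nonempty bounded subset of $\mathbb R^V$ defined by finitely many non-strict linear inequalities is a polytope, that is, the convex hull of its finitely many vertices.

## III. Problem Formulation

**Definition 1 (Interval-Valued Markov Chain).** An IMC $\mathcal I=(Q,\check T,\hat T,\Sigma,L)$ consists of a finite state set $Q$, a labeling $L:Q\to\Sigma$, and bounds $\check T,\hat T:Q\times Q\to[0,1]$ with $\check T\le \hat T$ and $\sum_{q'}\check T(q,q')\le 1\le\sum_{q'}\hat T(q,q')$ for each $q$. The admissible rows at $q$ form the nonempty polytope

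$$\Delta_q=\Big\{p\in\mathbb R^Q:\ \check T_q\le p\le\hat T_q,\ \ \sum_{q'}p(q')=1\Big\}.$$

An MC $T$ is *induced* by the IMC if $T_q\in\Delta_q$ for all $q$. An *adversary* $\nu$ assigns to each finite path ending in $q$ an element of $\Delta_q$, from which the next state is drawn. We write $\mathcal P^\nu_q$ for the resulting law of paths from $q$. Every induced MC is in particular an adversary.

As in [1], a path $q_0q_1\ldots$ generates the word $L(q_1)L(q_2)\ldots$. For an ω-regular property $\Psi$, let $\check{\mathcal P}_{\mathcal I}(q\models\Psi)$ and $\hat{\mathcal P}_{\mathcal I}(q\models\Psi)$ be the infimum and supremum, over all adversaries, of the probability that the word generated from $q$ satisfies $\Psi$.

**Definition 2 (Product IMC).** Let $\mathcal A$ be a DRA for $\Psi$. The product $\mathcal I\otimes\mathcal A$ is the IMC on $V=Q\times S$ whose bounds from $\langle q,s\rangle$ to $\langle q',s'\rangle$ are those from $q$ to $q'$ if $s'=\delta(s,L(q'))$, and zero otherwise. A set $C\subseteq V$ is *accepting* if, for some $i$, it meets $Q\times F_i$ and avoids $Q\times E_i$. The families of accepting and non-accepting sets are denoted by $\mathcal F_A$ and $\mathcal F_N$.

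A path of $\mathcal I$ lifts to the product by attaching the run of $\mathcal A$, and $\Delta_{\langle q,s\rangle}$ is the copy of $\Delta_q$ under $q'\mapsto\langle q',\delta(s,L(q'))\rangle$. So the path laws that adversaries of the product generate from $\langle q,s_0\rangle$ are exactly the lifts of those that adversaries of $\mathcal I$ generate from $q$. The word of a path satisfies $\Psi$ exactly when its lift has $\mathrm{Inf}\in\mathcal F_A$. Hence, with $\nu$ ranging from now on over the adversaries of the product,

$$
\begin{aligned}
\hat{\mathcal P}_{\mathcal I}(q\models\Psi)&=\sup_\nu\mathcal P^\nu_{\langle q,s_0\rangle}(\mathrm{Inf}\in\mathcal F_A),\\
\check{\mathcal P}_{\mathcal I}(q\models\Psi)&=1-\sup_\nu\mathcal P^\nu_{\langle q,s_0\rangle}(\mathrm{Inf}\in\mathcal F_N).
\end{aligned}\tag{1}
$$

We also write $\hat{\mathcal P}_{\mathcal I\otimes\mathcal A}(v\models\Diamond U)=\sup_\nu\mathcal P^\nu_v(\Diamond U)$.

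**Definition 3 (Winning and Losing Components [1]).** For an MC $T$ induced by the product, $WC(T)$ is the set of states from which an accepting BSCC is reached with probability 1. The set $LC(T)$ is defined in the same way with non-accepting BSCCs. The *largest* and *permanent* components are

$$
\begin{aligned}
(WC)_L&=\bigcup_T WC(T), & (WC)_P&=\bigcap_T WC(T),\\
(LC)_L&=\bigcup_T LC(T), & (LC)_P&=\bigcap_T LC(T),
\end{aligned}
$$

where $T$ ranges over all MCs induced by the product.

**Problem:** *Express the bounds (1) through these components, and find induced MCs that realize the bounds and the components at all states simultaneously.*

## IV. Verification of IMCs

### A. Two Lemmas

Fix any family $\mathcal F$ of subsets of $V$. For an MC $T$ on $V$, put

$$h_T(v)=\mathcal P^T_v(\mathrm{Inf}\in\mathcal F).$$

Deleting a finite prefix of a path does not change $\mathrm{Inf}$, so conditioning on the first step gives

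$$h_T(v)=T_v\cdot h_T.\tag{2}$$

The map $T\mapsto h_T$ need not be continuous. We therefore maximize over a finite set of chains.

**Definition 4 (Barycentric Chain).** An MC $T$ on $V$ is *barycentric* if each row $T_v$ is the uniform average of a nonempty set of vertices of $\Delta_v$.

The barycentric chains form a finite nonempty set of induced MCs. Taking some rows from one of them and the remaining rows from another gives a barycentric chain again.

The first lemma says that these chains account for the long-run behavior of every adversary.

**Lemma 1.** *Under any adversary and from any state, $\mathrm{Inf}$ is almost surely a BSCC of some barycentric chain.*

The second bounds the cost of exchanging rows. It holds whether or not the exchange creates or destroys BSCCs.

**Lemma 2.** *Let $T$ and $T'$ be MCs on $V$ with the same rows outside a set $C$, and let $\varepsilon\ge0$. If $h_T\le h_{T'}+\varepsilon$ on $C$, then $h_T\le h_{T'}+\varepsilon$ on $V$.*

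### B. An Extremal Chain

**Proposition 1.** *Let $T$ maximize $\sum_{v\in V}h_T(v)$ among the barycentric chains. Put $h=h_T$ and $W=\{v:h(v)=1\}$. Then, for every adversary $\nu$ and every $v\in V$,*

$$\mathcal P^\nu_v(\mathrm{Inf}\in\mathcal F)\ \le\ \mathcal P^\nu_v(\Diamond W)\ \le\ h(v),\tag{3}$$

*with equality throughout for $\nu=T$.*

*Proof.* **Step 1: if $C\in\mathcal F$ is a BSCC of some barycentric chain, then $C\subseteq W$.**

Let $T'$ have the rows of that chain on $C$ and the rows of $T$ elsewhere. Then $T'$ is barycentric and has $C$ as a BSCC, so $h_{T'}=1$ on $C$ by Fact 1. Lemma 2 with $\varepsilon=0$ gives $h\le h_{T'}$ on $V$. Maximality forces $h=h_{T'}$, so $h=1$ on $C$.

**Step 2: $p\cdot h\le h(v)$ for all $v\in V$ and $p\in\Delta_v$.**

By linearity we may assume that $p$ is a vertex. Let $T'$ be the barycentric chain obtained from $T$ by replacing the row of $v$ with $p$, and set $\varepsilon=h(v)-h_{T'}(v)$. If $\varepsilon<0$, then Lemma 2, with $C=\{v\}$ and constant $0$, gives $h\le h_{T'}$, strictly at $v$. This contradicts maximality. So $\varepsilon\ge0$, and Lemma 2 gives $h\le h_{T'}+\varepsilon$ on $V$. By (2) for $T'$,

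$$p\cdot h\ \le\ p\cdot h_{T'}+\varepsilon\ =\ h_{T'}(v)+\varepsilon\ =\ h(v).$$

**Step 3: proof of (3).**

By Lemma 1 and Step 1, almost every path with $\mathrm{Inf}\in\mathcal F$ visits $W$. This is the first inequality.

Let $\tau$ be the time of the first visit to $W$. By Step 2, the expectation of $h(X_{\min(k,\tau)})$ under $\mathcal P^\nu_v$ does not increase with $k$. Since $h\ge0$ everywhere and $h=1$ on $W$,

$$\mathcal P^\nu_v(\tau\le k)\ \le\ \mathbb E^\nu_v\big[h(X_{\min(k,\tau)})\big]\ \le\ h(v).$$

Letting $k\to\infty$ gives the second inequality. For $\nu=T$, the two ends of (3) agree by the definition of $h$. ∎

### C. Satisfiability Bounds

We can now prove the theorem of Dutreix and Coogan [1, Theorem 2].

**Theorem 1.** *Let $\mathcal I$ be an IMC as in Definition 1, and let $\mathcal A$ be a DRA for the ω-regular property $\Psi$. For every state $q$ of $\mathcal I$,*

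$$\hat{\mathcal P}_{\mathcal I}(q\models\Psi)=\hat{\mathcal P}_{\mathcal I\otimes\mathcal A}\big(\langle q,s_0\rangle\models\Diamond(WC)_L\big),\tag{4}$$

$$\check{\mathcal P}_{\mathcal I}(q\models\Psi)=1-\hat{\mathcal P}_{\mathcal I\otimes\mathcal A}\big(\langle q,s_0\rangle\models\Diamond(LC)_L\big).\tag{5}$$

*Furthermore, the product induces MCs $T^{\mathrm{best}}$ and $T^{\mathrm{worst}}$ with the following properties.*

*(a) $WC(T^{\mathrm{best}})=(WC)_L$, $\ LC(T^{\mathrm{best}})=(LC)_P$, and for all $v\in V$,*

$$\mathcal P^{T^{\mathrm{best}}}_v\big(\Diamond(WC)_L\big)=\hat{\mathcal P}_{\mathcal I\otimes\mathcal A}\big(v\models\Diamond(WC)_L\big).$$

*(b) $LC(T^{\mathrm{worst}})=(LC)_L$, $\ WC(T^{\mathrm{worst}})=(WC)_P$, and for all $v\in V$,*

$$\mathcal P^{T^{\mathrm{worst}}}_v\big(\Diamond(LC)_L\big)=\hat{\mathcal P}_{\mathcal I\otimes\mathcal A}\big(v\models\Diamond(LC)_L\big).$$

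*Proof.* Take $\mathcal F=\mathcal F_A$, and let $T$, $h$ and $W$ be as in Proposition 1. By Fact 1, every induced MC $T'$, barycentric or not, has

$$WC(T')=\{h_{T'}=1\},\qquad LC(T')=\{h_{T'}=0\}.$$

Applying (3) with $\nu=T'$ gives $h_{T'}\le h$. Hence $WC(T')\subseteq WC(T)$ and $LC(T')\supseteq LC(T)$. Since $T$ is itself induced,

$$(WC)_L=WC(T)=W,\qquad (LC)_P=LC(T).$$

Proposition 1 also gives, for every $v$,

$$\sup_\nu\mathcal P^\nu_v(\mathrm{Inf}\in\mathcal F_A)=h(v)=\sup_\nu\mathcal P^\nu_v(\Diamond W)=\mathcal P^T_v(\Diamond W).$$

Together with (1), this proves (4), and it proves (a) with $T^{\mathrm{best}}=T$. The same argument with $\mathcal F=\mathcal F_N$ interchanges winning and losing, and proves (5) and (b). ∎

The proof shows that both extrema in (1) are attained by induced product MCs, which recovers [1, Fact 2]. Moreover, Proposition 1 uses the intervals only through the fact that each $\Delta_v$ is a nonempty polytope of distributions. It therefore holds for any such polytopes on a finite state set and any Muller condition $\mathcal F$.

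## V. Case Study

A three-state example shows why Definition 4 includes averages of vertices. Let $Q=\Sigma=\{0,1,2\}$, with each state labeled by itself. State $0$ moves to each of $1$ and $2$ with a probability in $[0,1]$. States $1$ and $2$ return to $0$ with probability 1, and there are no other transitions.

Let $\Psi$ require that exactly one of the letters $1$ and $2$ occur infinitely often. A DRA for $\Psi$ stores the last letter read and has the pairs $(\{1\},\{2\})$ and $(\{2\},\{1\})$. After one step, the product stays among the three states $\langle j,j\rangle$. Acceptance in an induced MC thus depends only on the probability $t$ of moving from $\langle0,0\rangle$ to $\langle1,1\rangle$. From every state, the acceptance probability is 1 if $t\in\{0,1\}$ and 0 otherwise. So $(WC)_L=(LC)_L=V$, and both permanent components are empty.

The barycentric chains have $t\in\{0,\tfrac12,1\}$. Maximizing $\sum_v h_T(v)$ selects $t\in\{0,1\}$ for $\mathcal F_A$ and $t=\tfrac12$ for $\mathcal F_N$. No chain whose rows are all vertices attains the lower bound. Also, every induced MC maximizes both reachability probabilities here, so reachability alone does not identify the chains in (a) and (b).

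## VI. Conclusion

For finite IMCs with closed intervals, the bounds on ω-regular properties, the best-case and worst-case chains, and their largest and permanent components all follow from inequality (3). That inequality comes from one maximization over a finite set and two exchanges of rows. The maximization serves to prove existence and is not proposed as an algorithm; for computation, see [1], [6], [7].

## Appendix: Proofs of Section IV

### A. Proof of Lemma 1

Write each distribution chosen by the adversary as a convex combination of vertices. Carry out each transition from a state $v$ in two stages: draw a vertex $a$ of $\Delta_v$ with these weights, then draw the next state from $a$. The law of the path is unchanged.

Suppose $a(w)>0$, and fix a time $m$. Whatever the past, a draw of $a$ at $v$ is followed by $w$ with probability $a(w)$. So the probability that there are at least $n$ such draws after time $m$, with none of the first $n$ followed by $w$, is at most $(1-a(w))^n$. Let $n\to\infty$ and take a countable union over $m,v,a,w$. This proves the "if" direction of the following statement: almost surely, for all $v$ and $w$,

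> (∗) the step $v\to w$ is taken infinitely often if and only if $a(w)>0$ for some vertex $a$ drawn infinitely often at $v$.

The "only if" direction holds because there are finitely many vertices, and the next state almost surely lies in the support of the vertex drawn.

Fix an outcome satisfying (∗) and let $C=\mathrm{Inf}$. For $v\in C$, let $T_v$ be the uniform average of the vertices drawn infinitely often at $v$. For $v\notin C$, let $T_v$ be any vertex of $\Delta_v$. Then $T$ is barycentric. By (∗), its edges out of states of $C$ are exactly the steps taken infinitely often. These steps end in $C$, so no edge leaves $C$. From some time on, the path uses only these steps and visits every state of $C$ infinitely often, so $C$ is strongly connected. Hence $C$ is a BSCC of $T$. ∎

### B. Proof of Lemma 2

Fix a starting state $u$, and let $\sigma$ be the first time $k\ge0$ with $X_k\in C$. Only rows outside $C$ are used to generate the path up to time $\sigma$. Hence the numbers

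$$b=\mathcal P_u(\sigma=\infty,\ \mathrm{Inf}\in\mathcal F),\qquad r(c)=\mathcal P_u(\sigma<\infty,\ X_\sigma=c)\quad(c\in C)$$

are the same under $T$ and $T'$. Since $\mathrm{Inf}$ ignores finite prefixes, the Markov property at time $\sigma$ gives $h_T(u)=b+\sum_{c\in C}r(c)h_T(c)$, and likewise for $T'$. Subtracting,

$$h_T(u)-h_{T'}(u)=\sum_{c\in C}r(c)\big(h_T(c)-h_{T'}(c)\big)\le\varepsilon\sum_{c\in C}r(c)\le\varepsilon.\qquad∎$$
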